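# Testing Constant Latent Curvature in Dense Networks Faster than Root-$n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent distance models for networks are usually fitted on a space of constant curvature. We ask how small a violation of this assumption can be detected from one dense network on $n$ nodes. The latent space is an unknown closed manifold of bounded geometry and known dimension $p\ge2$. The link is exponential, the node effects are unknown and bounded, and the latent density is unknown and bounded above and below. A violation is measured by the root mean square distortion needed to map balls of a small fixed radius into spaces of constant curvature. We construct a test that detects distortion $n^{-1/2-2/(p+4)}\log n$, which is faster than $n^{-1/2}$ in every dimension. For $p\le8$ this rate is minimax optimal up to logarithmic factors. For $p>8$ our lower bound is $n^{-2/3}/\log n$. The main tool is a geometric inequality: one weighted average of the slack in the triangle inequality controls a full derivative of the distortion.

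## 1 Introduction

In a latent distance model, every node of a network has a position on a manifold, and nearby nodes are more likely to be connected (Hoff et al., 2002). In practice the manifold is taken to be flat, spherical or hyperbolic, and its curvature is reported as a summary of the network. That summary is meaningful only if a single curvature describes the whole space.

Wilkins-Reeves and McCormick (2022) proposed to test this assumption. They estimate curvature from a triangle and the midpoint of one side, compare the results at several midpoints, and study the level and power of the test by simulation. Their work leaves open which departures from constant curvature can be detected at all. The question appears to suffer from a curse of dimensionality, because the alternative is an arbitrary Riemannian metric and neighbouring nodes are about $n^{-1/p}$ apart.

We show that midpoints remove this curse. For dense networks on closed manifolds, under assumptions (A1)–(A3) below, local distortions of size
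$$\epsilon_{n,p}=n^{-\frac12-\frac2{p+4}}$$
are detectable up to a logarithmic factor (Theorem 1). For $2\le p\le8$ no test improves on this exponent (Theorem 2). The optimal rate is thus $n^{-5/6}$ for surfaces and $n^{-11/14}$ in dimension three. We assume no smoothness of the latent density and no bound on derivatives of the curvature.

The exponent has a simple explanation. Suppose a perturbation of the metric with wavelength $h$ changes distances by $\epsilon$. It moves midpoints sideways by about $\epsilon/h$. The route through the unperturbed midpoint is then too long by about $\epsilon^2/h^2$, and by the triangle inequality this error always has the same sign. An average over $n^2$ pairs reveals it unless $\epsilon\lesssim h/\sqrt n$. On the other hand, perturbations of wavelength at least $h$ form a space of dimension $h^{-p}$, where a quadratic test succeeds once $n^2\epsilon^2\gg h^{-p/2}$. The two bounds meet at $\epsilon_{n,p}$. If one used only the two derivatives supplied by a curvature bound, the same calculation would suggest $n^{-10/(p+10)}$.

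Section 2 states the results and develops the geometry and the preliminary estimators. Section 3 constructs the test, and Section 4 discusses its limits. Proofs are in Appendix A.

### 1.1 Literature Review

Most inference on latent geometry takes constant curvature as given. Lubold et al. (2023) choose among the three canonical geometries, and Li et al. (2023) estimate the curvature of a hyperbolic model. Papamichalis and Ruane (2026) bound the power of tests that separate certain homogeneous three-dimensional geometries from constant-curvature ones. Gu et al. (2019) use midpoint residuals as a heuristic for choosing an embedding space. To our knowledge, no separation rate has been established for testing constant curvature against general Riemannian alternatives.

The strongest guarantee we know of comes indirectly from distance recovery (Huang et al., 2025, 2026; Fefferman et al., 2025). Without node effects, Huang et al. (2026) estimate all latent distances of a dense graph to within $n^{-2/(p+5)}$, up to logarithms. A plug-in test inherits that rate, which is $n^{-1/4}$ when $p=3$. Their results also cover sparse graphs and unknown links, which ours do not.

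Several ingredients are borrowed. Quadratic tests and the second moment method follow Ingster and Suslina (2003). The ray transform of tensors and its Fourier decomposition are standard (Sharafutdinov, 1994). The systematic shortening of travel times by small-scale heterogeneity is known in seismology as the velocity shift (Roth et al., 1993). Our treatment of the unknown density uses the Fourier bound for three-term progressions (Roth, 1953), with weights in the spirit of multiaccuracy (Gopalan et al., 2022) obtained by online learning (Cesa-Bianchi and Lugosi, 2006). The preliminary estimators adapt the neighbourhoods of Zhang et al. (2017) and the reference clusters of Huang et al. (2025).

## 2 Methods

### 2.1 Geometric Environment

Fix $p\ge2$ and a constant $K\ge1$, both known. We assume the following.

- **(A1) (Bounded geometry)** $(\mathcal M,g)$ is a smooth, closed, connected $p$-dimensional Riemannian manifold with distance $d$. Its sectional curvatures lie in $[-K,K]$, its diameter is at most $K$, and its injectivity radius is at least $1/K$.
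- **(A2) (Sampling)** The pairs $(Z_i,\nu_i)\in\mathcal M\times[-K,0]$, $i\le n$, are iid. The density of $Z_i$ with respect to volume lies in $[1/K,K]$. The node effect $\nu_i$ may depend on $Z_i$.
- **(A3) (Edges)** Given these pairs, edges are independent with $P(A_{ij}=1)=\exp\{\nu_i+\nu_j-d(Z_i,Z_j)\}$.

Only $A$ is observed. Let $\mathcal P$ be this class of models. Let $\mathcal P_0$ be the subclass with constant sectional curvature, of any sign and unknown value.

Write $d_\kappa$ for the distance in the simply connected $p$-dimensional space of curvature $\kappa$. The **local distortion** of $\mathcal M$ is
$$\Delta_r=\sup_{o\in\mathcal M}\ \inf_{\kappa,\phi}\Big(\operatorname*{avg}_{x,y\in B(o,r)}\{d(x,y)-d_\kappa(\phi(x),\phi(y))\}^2\Big)^{1/2}.$$
Here $|\kappa|\le r^{-2}$, $\phi$ is a measurable map into a ball of radius $2r$, and the average is with respect to volume. For small $r$ it vanishes on $\mathcal P_0$.

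### 2.2 Detectable Departures from Constant Curvature

**Theorem 1 (Upper Bound).** *Let $p\ge2$. There is $r_0=r_0(p,K)>0$ such that, for each fixed $r\le r_0$, there are tests $T_n$ with*
$$\sup_{\mathcal P_0}P(T_n=1)+\sup_{\mathcal P:\ \Delta_r\ge\epsilon_{n,p}\log n}P(T_n=0)\longrightarrow0 .$$

**Theorem 2 (Lower Bound).** *Let $p\ge2$, let $K$ exceed a constant depending on $p$, and fix $r\le1$. Put $\bar p=\min(p,8)$. Every sequence of tests satisfies*
$$\liminf_{n}\Big\{\sup_{\mathcal P_0}P(T_n=1)+\sup_{\mathcal P:\ \Delta_r\ge\epsilon_{n,\bar p}/\log n}P(T_n=0)\Big\}\ge1 .$$

### 2.3 Local Charts

**Conventions.** Except in the proof of Theorem 2, we divide all lengths by $r$. The curvature is then bounded by $\delta=Kr^2$. The edge probabilities become $\exp\{-r(d+\beta_i+\beta_j)\}$, with $\beta_i=-\nu_i/r$. We fix a large $L=L(p)\ge1000$, specified in Section A.8.

Unless stated otherwise, constants $c,C$, and those in $O(\cdot)$ and $\lesssim$, depend only on $p$ and $K$. We choose $r_0$ last, so $\delta$ is small and the injectivity radius is large relative to all of them. Constants $c_r,C_r$, and those in $O_P$ and $o_P$, may depend on $r$. We write $B_R$ for the centred ball in $\mathbb R^p$, $\mathbb S$ for the unit sphere, and $z_o$ for normal coordinates at $o$.

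We use the Beltrami–Klein model $g_\kappa$, whose norm at $z\in\mathbb R^p$ is
$$|v|_\kappa^2=\frac{|v|^2+\kappa|z\wedge v|^2}{(1+\kappa|z|^2)^2}.$$
Its geodesics are straight lines. On bounded sets, its isometries are smooth deformations in $\kappa$ of the Euclidean motions. Put $c_\kappa(s)=(1-\cos\sqrt\kappa s)/\kappa$, with $c_0(s)=s^2/2$.

Let $(\Omega,m)$ be a probability space and $z:\Omega\to B_L$. A **tangent kernel** at $(\kappa,z)$ is a first-order change of the null model:
$$t(s,s')=b\,\partial_\kappa d_\kappa+w(s)\cdot\partial_1d_\kappa+w(s')\cdot\partial_2d_\kappa+\alpha(s)+\alpha(s').$$
The derivatives are evaluated at $(z(s),z(s'))$, and these two points are assumed distinct for almost all $s\neq s'$. Norms in the next lemma are $L^2$ norms under $m$, or under $m\otimes m$ restricted to $s\ne s'$.

**Lemma 3 (Rigidity).** *There is $\eta_1=\eta_1(p)>0$ with the following property. Suppose $|\kappa|\le\eta_1$ and $m(z\in B)\ge c$ for every ball $B$ of radius $\eta_1$ centred in $B_{1/20}$.*

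*(a) Let $|\kappa'|\le\eta_1$, $\sup|z'-z|\le\eta_1$ and $\alpha\in L^2(m)$. Some isometry $\iota$ of $g_{\kappa'}$, within $O(\sup|z'-z|+|\kappa'-\kappa|)$ of the identity, satisfies*
$$|\kappa'-\kappa|+\|\iota z'-z\|+\|\alpha\|\lesssim\|d_{\kappa'}(z'(s),z'(s'))-d_\kappa(z(s),z(s'))+\alpha(s)+\alpha(s')\|.$$

*(b) Every tangent kernel has a representation with $|b|+\|w\|+\|\alpha\|\lesssim\|t\|$.*

*(c) For $x\in B_L$ and $(w,\alpha)\in\mathbb R^{p+1}$, $\ \|w\cdot\partial_1d_\kappa(x,z)+\alpha\|\gtrsim|w|+|\alpha|$.*

Let $\eta$ be a small constant multiple of $\eta_1$. A pair $(\kappa,\phi)$, with $\phi:B(o,1)\to\mathbb R^p$, is **admissible** if $|\kappa|\le\eta$ and $\sup|\phi-z_o|\le\eta$. Let $D(o)$ be the infimum of $\|d-d_\kappa(\phi,\phi)\|_{L^2(B(o,1)^2)}$ over admissible pairs, and let $D=\sup_oD(o)$. Then $\Delta_r/r\lesssim D\lesssim\delta$.

**Lemma 4 (Charts).** *Suppose $D>0$. For every $o$ there are $\kappa_o=O(\delta)$ and a chart $\phi_o=z_o+O(\delta)$ on $B(o,3L)$, in which $\|g-\mathrm{Id}\|_{C^1}\lesssim\delta$, with the following properties. Put*
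$$u_o=d-d_{\kappa_o}(\phi_o,\phi_o),\qquad\Gamma=\sup_o\|u_o\|_{H^1(B(o,1)^2)}.$$

*(a) $D\le\Gamma$, $\ \|u_o\|_{L^2(B(o,L)^2)}\lesssim D$, and $\|u_o\|_{H^1(B(o,L)^2)}\lesssim\Gamma$.*

*(b) In the chart, with $\kappa=\kappa_o$, there is a vector field $\psi$ supported in $B_1$ such that $\|\psi\|_{C^1}\lesssim1$, $\int\psi=0$, $\int\psi x^\top dx=-\mathrm{Id}+O(\delta)$, and*
$$\sup_{y\in B_{100}}\Big|\int\psi(x)\otimes\partial_y\{c_\kappa(d(x,y))-c_\kappa(d_\kappa(x,y))\}\,dx\Big|\lesssim D .$$

Thus $D$ measures the distortion and $\Gamma$ measures its gradient. A **working chart** at $o$ is $\phi_o$ followed by an isometry of $g_{\kappa_o}$ that places $o$ in $B_{1/20}$. The bound on $g$, and parts (a) and (b), hold in every working chart after rotating $\psi$. We identify points with their coordinates and drop the subscript $o$. Under the null hypothesis we use exact Klein coordinates, so that $u=0$ and $D=\Gamma=0$.

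### 2.4 Identifying Roughness from the Triangle Inequality

Write $v=y-x$, $x_s=x+sv$ and $f=g-g_\kappa$. The **excess** of a straight segment is
$$e(x,y)=\int_0^1|v|_{g(x_s)}\,ds-d(x,y)\ \ge0 .$$
For a symmetric tensor field $E$ define
$$JE(x,y)=\int_0^1E(x_s)(v,v)\,ds,\qquad I_\kappa E=JE/\lambda,\qquad\lambda=2\sqrt{|v|^2+\kappa|x\wedge v|^2}.$$
The kernel $I_\kappa E$ is additive along lines. Put $\tilde F=(1+\kappa|z|^2)f$ and $\rho=u-I_\kappa\tilde F$.

**Lemma 5 (Expansion).** *There is a function $G\ge0$ such that the following hold.*

*(a) On $B_{300}^2$, $\ \rho=-e+O(|v|\int_0^1|f(x_s)|^2ds)$, $\ |\rho|\lesssim|v|G^2$, and $|\partial_2\rho|\lesssim\delta G$.*

*(b) For $l\le200$, the integrals of $G(x,x+l\omega)^2$ and $G(x,x+l\omega)^4$ over $(x,\omega)\in B_{100}\times\mathbb S$ are $O(\Gamma^2)$ and $O(\delta^2D^2)$. Hence $\|\rho\|_{L^2}\lesssim\delta D$ and $\|\rho\|_{H^1}\lesssim\delta\Gamma$ on $B_{100}^2$. Also $\|f\|_{L^2(B_{300})}\lesssim\Gamma$.*

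*(c) On $B_{15}^2$, $\ \sup|u|\lesssim D^{1/(p+1)}$ and $\sup_x\|u(x,\cdot)\|_{L^2}\lesssim D^{4/(p+4)}\log(1/D)$.*

Let $\zeta_R$ be a smooth cutoff equal to $1$ on $B_R$ and supported in $B_{2R}$, and put $F=\zeta_{20}\tilde F$. We expand tensor fields in Fourier series on the torus $[-100,100]^p$. Let $E_{\le T}$ be the part of $E$ with frequencies $|\xi|\le T$. Let $\hat E^\perp(\xi)$ be the compression of the matrix $\hat E(\xi)$ to the hyperplane $\xi^\perp$, and set
$$\|E\|_*^2=\sum_\xi\big(|\hat E(\xi)|^2+|\xi|\,|\hat E^\perp(\xi)|^2\big).$$

**Lemma 6 (Fourier Estimates).**

*(a) For $C^1$ periodic $E$, we have $\|I_\kappa E\|_{H^1}\lesssim\|E\|_*$ and $\|I_\kappa(E-E_{\le1/h})\|_{L^2}\lesssim h\|E\|_*$ on $B_{15}^2$. For $l\le30$,*
$$\int_{B_{15}\times\mathbb S}|\partial_2I_\kappa E(x,x+l\omega)|^2\lesssim\|E\|_{L^2}^2+l\|E\|_*^2 .$$

*(b) $\|F\|_*\lesssim\Gamma$.*

*(c) For every $T\ge1$, $\ \|F\|_{L^2}\le C(T^{-1/6}+\delta)\Gamma+C_TD$.*

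We now choose the average of the excess to be estimated. Fix an integer $k\ge3$, write $x^j=x_{j/k}$, and define
$$\mathsf TH(x,y)=\sum_{j=1}^{k-1}H(x^{j-1},x^{j+1})-\sum_{j=1}^{k-2}H(x^j,x^{j+1})-H(x,y).$$
This is a version of the midpoint slack $H(x,m)+H(m,y)-H(x,y)$ with overlapping segments. It annihilates kernels that are additive along lines. Because of the overlaps, it also annihilates kernels that depend only on one endpoint and the direction of $v$. It therefore removes node effects and small errors in the positions.

Fix a smooth symmetric $\chi\ge0$, supported in $\{|x|,|y|\le6,\ |v|\ge1\}$ and equal to $1$ on $\{|x|,|y|\le5,\ |v|\ge2\}$. Define $W$ by $\int WH=\int\chi\,\mathsf TH$ for all $H$. Then $W$ is smooth, symmetric, and supported in $\bar B_6^2$ away from the diagonal.

**Theorem 7 (Excess Controls the Gradient).** *Given $C_0$, there are $k$ and $c,C>0$ such that the following holds for small $\delta$. If $\|u_o\|_{H^1(B(o,1)^2)}\ge\Gamma/2$ and $1/C_0\le q\le C_0$ on $B_7$, then*
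$$\int q(x)q(y)W(x,y)\rho(x,y)\,dx\,dy\ \ge\ c\Gamma^2-CD^2 .$$

We also need to know that the distortion cannot be absorbed by the null parameters, including the node effects.

**Lemma 8 (Separation).** *Let $m$ be a probability measure on $B_{11}$ whose density is at most $C$, and at least $c$ on $B_9$. If $D(o)\ge D/2$ and $D$ is small enough, then $\|u-t\|_{L^2(m\otimes m)}\gtrsim D$ for every tangent kernel $t$ at $(\kappa,\mathrm{id})$.*

### 2.5 Estimating Positions and Weights

**Lemma 9 (Rough Distances).** *Let $\gamma_n=(\log n)^{-1/(p+2)}$. There are estimators with $\max_{i,j}|\tilde d_{ij}-d(Z_i,Z_j)|\le C_r\gamma_n$ with probability at least $1-C_rn^{-3}$, uniformly on $\mathcal P$.*

Split the nodes into three equal blocks $V_0,V_1,V_2$. The **centres** are a maximal $1/100$-separated subset of $V_0$ under $\tilde d$, computed within $V_0$. With probability tending to one there are at most $C_r$ centres, and every point of $\mathcal M$ is within $1/50$ of one.

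Until the end of Section 3, asymptotic statements refer to an arbitrary sequence of models with $D\le C_r\gamma_n$, a deterministic point $o$, and a centre $a$ within $1/50$ of $o$. Put
$$\tau=\sqrt{\log n/n},\qquad\varepsilon=\tau+D,\qquad\varepsilon_\infty=\tau+D^{4/(p+4)}.$$
Let $\mathcal F_0$ be generated by the latent variables and internal edges of $V_0$.

**Lemma 10 (Positions).** *Given $a$, one can compute an $\mathcal F_0$-measurable $\hat\kappa$ and a randomized rule for the nodes $i\notin V_0$. From the edges between $i$ and $V_0$, the rule either discards $i$, or retains it and returns $(\hat z_i,\hat\beta_i)$.*

*Outside an $\mathcal F_0$-event of probability $o(1)$, there is an $\mathcal F_0$-measurable working chart at $o$, with true coordinates $z_i$, in which (a)–(c) below hold. They hold after a modification that keeps the nodes conditionally iid and, with probability $1-o(1)$, changes none of them.*

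*(a) Nodes in $B_9$ are retained, and retained nodes lie in $B_{11}$.*

*(b) Let $\varepsilon_i=|\hat\kappa-\kappa|+|\hat z_i-z_i|+|\hat\beta_i-\beta_i|$ for retained $i$. Given $\mathcal F_0$, its $L^2$ norm is $O_P(\varepsilon)$ and its essential supremum is $O_P(\varepsilon_\infty)$.*

*(c) Given $\mathcal F_0$, $\hat z_i$ has a sub-probability density $\mathsf p\le C_1r^p$, with $\mathsf p\ge r^p/C_1$ on $B_8$. Here $C_1=C_1(p,K)$.*

The density $\mathsf p$ may be too rough to estimate. It is enough to correct its Fourier coefficients.

**Lemma 11 (Weights).** *From $V_1$ one can compute a function $0\le\mathsf w\le C_r$, supported in $\bar B_7$, such that $q=\mathsf w\mathsf p$ has the following properties with probability tending to one.*

*(a) $C_1^{-2}\le q\le C_1^2$ on $B_7$.*

*(b) $|\int(q-1)H|\le C_r\tau\|H\|_{C^{p+1}}$ for every $H$ compactly supported in $B_7$.*

*(c) $|\int q(x)q(y)W\,I_\kappa F|\le C_r(\tau\Gamma+1/n)$.*

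We fix $k$ by taking $C_0=C_1^2$ in Theorem 7.

## 3 Testing for Constant Curvature

For retained $i\ne j$ in $V_2$, define the residual
$$Y_{ij}=r^{-1}\Big(1-A_{ij}\exp\big\{r\big(d_{\hat\kappa}(\hat z_i,\hat z_j)+\hat\beta_i+\hat\beta_j\big)\big\}\Big).$$
The **excess statistic**, which detects short wavelengths, is
$$S=\frac1{|V_2|(|V_2|-1)}\sum_{i\ne j}\mathsf w(\hat z_i)\mathsf w(\hat z_j)W(\hat z_i,\hat z_j)Y_{ij}.$$

**Lemma 12.** $S=\int q(x)q(y)W\rho+O_P(\varepsilon^2+\varepsilon\Gamma)$.

For long wavelengths, regard $Y$ as a vector indexed by the $N$ unordered retained pairs, and put $h=n^{-2/(p+4)}$. Let $P$ be the orthogonal projection onto the complement of the tangent kernels at $(\hat\kappa,\hat z)$. Let $U$ have columns $(I_{\hat\kappa}E(\hat z_i,\hat z_j))_{i<j}$, where $E$ runs over the real orthonormal trigonometric basis of symmetric tensor fields with frequency at most $1/h$. The **quadratic statistic** is
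$$Q=Y^\top(\Pi-\operatorname{diag}\Pi)Y,\qquad\Pi=M(M+n^2h^2\,\mathrm{Id})^{-1},\qquad M=PUU^\top P .$$

**Lemma 13.** *(a) Under the null hypothesis, $Q=O_P(h^{-p/2}\log n)$.*

*(b) Suppose $D\ge c_r\epsilon_{n,p}(\log n)^{0.9}$, $\ \Gamma\le\varepsilon\log\log n$, and $D(o)\ge D/2$. Then for large $n$, $Q\ge c_r'n^2D^2$ with probability at least $0.9$.*

**Algorithm 1 (Constant Curvature Test).**

1. Reject unless $\tilde d$ on $V_0$ agrees, within the error bound of Lemma 9, with the distances of some points on a manifold from $\mathcal P_0$.
2. Reject if $S>\tau^2\log\log n$ for some centre.
3. Reject if $Q>h^{-p/2}(\log n)^{3/2}$ for some centre.

A step that is undefined does not reject. The test $T_n$ of Theorem 1 runs Algorithm 1 on $\lceil\log\log n\rceil$ disjoint groups of nodes of equal size, and takes the majority vote.

## 4 Discussion

Under (A1)–(A3), constant curvature can be checked at a resolution finer than $n^{-1/2}$ in every dimension. The reason is that a rough metric shortens geodesics systematically, so its effect survives averaging.

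The exponent is determined only for $p\le8$. For $p>8$ it lies between $1/2+2/(p+4)$ and $2/3$. In that range our lower bound is limited by a different signal: a perturbation close to a node affects all edges of that node at once. We do not know whether a test can exploit this uniformly.

We treat dense networks, a known link and dimension, and manifolds without boundary. The test also uses nonconvex minimization and large constants, so we make no claim about its running time or finite-sample performance. Sparse networks and product-space null hypotheses are natural next cases.

## References

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Fefferman, C., Marty, J. and Ren, K. (2025). Recovering geodesic distances from noisy observations. arXiv:2511.13025.

Gopalan, P., Reingold, O., Sharan, V. and Wieder, U. (2022). Multicalibrated partitions for importance weights. *Algorithmic Learning Theory*. arXiv:2103.05853.

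Gu, A., Sala, F., Gunel, B. and Ré, C. (2019). Learning mixed-curvature representations in product spaces. *International Conference on Learning Representations*.

Hajłasz, P. (1996). Sobolev spaces on an arbitrary metric space. *Potential Analysis* 5, 403–415.

Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. *Journal of the American Statistical Association* 97, 1090–1098.

Huang, H., Jiradilok, P. and Mossel, E. (2025). Reconstructing Riemannian metrics from random geometric graphs. arXiv:2511.05434.

Huang, H., Jiradilok, P. and Mossel, E. (2026). Denoising distances beyond the volumetric barrier. arXiv:2604.00432.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Li, J., Xu, G. and Zhu, J. (2023). Hyperbolic network latent space model with learnable curvature. arXiv:2312.05319.

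Lubold, S., Chandrasekhar, A. G. and McCormick, T. H. (2023). Identifying the latent space geometry of network models through analysis of curvature. *Journal of the Royal Statistical Society, Series B* 85, 240–292.

Papamichalis, M. and Ruane, R. (2026). Identifiability of latent space network models on anisotropic Thurston geometries. arXiv:2609.09236.

Petersen, P. (2016). *Riemannian Geometry*, 3rd edition. Springer.

Roth, K. F. (1953). On certain sets of integers. *Journal of the London Mathematical Society* 28, 104–109.

Roth, M., Müller, G. and Snieder, R. (1993). Velocity shift in random media. *Geophysical Journal International* 115, 552–563.

Sharafutdinov, V. A. (1994). *Integral Geometry of Tensor Fields*. VSP.

Wilkins-Reeves, S. and McCormick, T. H. (2022). Asymptotically normal estimation of local latent network curvature. arXiv:2211.11673.

Zhang, Y., Levina, E. and Zhu, J. (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104, 771–783.

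## A Proofs of Theorems

We use two standard facts. First, on balls of bounded radius, the Rauch and Hessian comparison theorems (Petersen, 2016) show that $z_o$ is $(1+O(\delta))$-bi-Lipschitz, that balls are convex, and that
$$\nabla^2\tfrac12d(x,\cdot)^2=g+O(\delta).\tag{1}$$
Second, suppose two bounded Euclidean configurations have pairwise distances that agree within $s$, and one contains the vertices of a well-conditioned simplex of unit size. Comparing Gram matrices shows that they agree within $O(s)$ after a Euclidean motion. We call this *Gram alignment*.

### A.1 Proof of Lemma 3

Put $s_0=1/(50\sqrt p)$, $X_0=s_0\{-1,0,1\}^p$ and $X=s_0\{-2,\dots,2\}^p$.

For every $x$, the vectors $((x-a)/|x-a|,1)$ with $a\in X_0\setminus\{x\}$ span $\mathbb R^{p+1}$. Otherwise $X_0$ would lie on a quadric $(w\cdot(x-a))^2=\alpha^2|x-a|^2$, which is nontrivial because $p\ge2$. But no nonzero quadratic polynomial vanishes on $X_0$. By compactness we obtain:

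> $(*)$ For each $x\in\bar B_L$, some $p+1$ of these vectors, with $|x-a|\ge c$, form a matrix with bounded inverse.

This property is stable under small changes of $x$, of the points $a$, and of $\kappa$. It proves (c).

Next suppose that a tangent kernel at $(0,X)$ vanishes. Its $b$ and $w$ terms are additive along lines, and each point of $X_0$ is a midpoint of two points of $X$. So $\alpha=0$ on $X_0$.

For the square with vertices $\pm s_0e_1,\pm s_0e_2$, consider the sum of squared sides minus the sum of squared diagonals. At $\kappa=0$ this function of the vertices is $|a_1-a_2+a_3-a_4|^2$, which is stationary at a square. For fixed vertices, the law of cosines gives $-\frac43\kappa s_0^4+O(\kappa^2)$. Hence $b=0$.

Now $w$ preserves all distances in $X_0$ to first order, so on $X_0$ it is an infinitesimal motion. After subtracting that motion, $(*)$ gives $(w,\alpha)=0$ on $X$.

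Thus, once configurations are normalized by isometries, the map $(\kappa,z,\alpha)\mapsto(d_\kappa(z_a,z_{a'})+\alpha_a+\alpha_{a'})_{a\ne a'}$ has an injective differential at $(0,X)$. It is linear in $\alpha$, and the normalization is smooth in $(\kappa,z)$. So (a) and (b) hold for counting measure on any configuration within $O(\eta_1)$ of $X$.

In general, let $H$ be the kernel on the right side of (a) or (b). By Markov's inequality there are $s_a\in\Omega$, $a\in X$, with $|z(s_a)-a|\le\eta_1$ and
$$|H(s_a,s_{a'})|+\|H(s_a,\cdot)\|\lesssim\|H\|.$$
Apply the finite case to these points. For any other $s$, $(*)$ and the mean value theorem bound the position error plus $|\alpha(s)|$ by $C(\sum_a|H(s_a,s)|+\|H\|)$. Squaring and integrating completes the proof. ∎

### A.2 Proof of Lemma 4

**Construction.** Take an admissible $(\kappa,\phi^0)$ with distortion at most $2D$. Compare it with $(0,z_o)$ using Lemma 3. This gives $\kappa=O(\delta)$ and, after an isometry, $\|\phi^0-z_o\|_{L^2}\lesssim\delta$ and $\sup|\phi^0-z_o|\le\eta_1/2$.

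Let $\mathsf X(z)=z(1+\kappa|z|^2)^{-1/2}$ and $\mathsf t(z)=c_\kappa(d_\kappa(0,z))$. The law of cosines reads
$$c_\kappa(d_\kappa(z,z'))=\mathsf t(z)+\mathsf t(z')-\kappa\,\mathsf t(z)\mathsf t(z')-\mathsf X(z)\cdot\mathsf X(z').\tag{2}$$
Choose $\psi:B(o,1/10)\to\mathbb R^p$ with $\int\psi=0$, $\int\psi\,\mathsf t(\phi^0)=0$ and $\int\psi\,\mathsf X(\phi^0)^\top=-\mathrm{Id}$. We take a fixed bump function times combinations of $1,z_o,|z_o|^2$. The coefficients are bounded, because the linear system is within $O(\delta)$ of a fixed invertible one. By (2),
$$\mathsf X(z)=\int\psi(x)\,c_\kappa(d_\kappa(\phi^0(x),z))\,d\mathrm{vol}(x).\tag{3}$$
Define $\kappa_o=\kappa$, and define $\phi=\phi_o$ by
$$\mathsf X(\phi(y))=\int\psi(x)\,c_\kappa(d(x,y))\,d\mathrm{vol}(x).\tag{4}$$
By (1) and $\int\psi=0$, we have $\nabla^2\phi=O(\delta)$. Also $\phi(o)=O(\delta)$ and $d\phi(o)=\mathrm{Id}+O(\delta)$. Integrating along geodesics shows that $\phi$ is a chart, that $\phi=z_o+O(\delta)$, and that $\|g-\mathrm{Id}\|_{C^1}\lesssim\delta$. It is admissible, so $D\le\Gamma$.

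**Comparison.** Let $j\in\{0,1\}$, and let $(\kappa',\phi')=(\kappa_{o'},\phi_{o'})$ on a ball $B'=B(o',R)\supset B(o,1/10)$, with $R\le L$. When $j=0$ we also allow $(\kappa',\phi')=(\kappa,\phi^0)$ on $B'=B(o,1)$. With $u'=d-d_{\kappa'}(\phi',\phi')$, we claim
$$\|u_o\|_{H^j(B'^2)}\lesssim\mathcal E:=\|u'\|_{H^j(B'^2)}+D.\tag{5}$$

By Gram alignment and Lemma 3, after an isometry, $|\kappa'-\kappa|+\|\phi'-\phi^0\|_{L^2(B(o,1/10))}\lesssim\mathcal E$. Subtract (3) at $z=\phi'(y)$ from (4). The function $c_\kappa(d_{\kappa'}(z,z'))$ is smooth in all its arguments, so the difference of the two $c_\kappa$ terms is
$$O\big(|u'(x,y)|+|\kappa'-\kappa|+|\phi'(x)-\phi^0(x)|\big).$$
When $j=1$, its $y$-gradient obeys the same bound with $|\partial_2u'|$ added. So $w=\phi-\phi'$ satisfies $\|w\|_{H^j(B')}\lesssim\mathcal E$.

Finally, $|u_o-u'|\lesssim|\kappa'-\kappa|+|w(x)|+|w(y)|$. When $j=1$, the $y$-gradient obeys the same bound with $|\nabla w(y)|+|w(x)-w(y)|/d(x,y)$ added. Integration along geodesics in $B'$ bounds the $L^2$ norm of the last term by $C\|\nabla w\|_{L^2}$. This proves (5).

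**Proof of (b).** The case $\phi'=\phi^0$ gives $\|\phi-\phi^0\|_{L^2(B(o,1))}\lesssim D$. Equate (4) with (3) at $z=\phi(y)$, differentiate in $y$, and replace $\phi^0$ by $\phi$. Absorbing the volume element into $\psi$ gives (b).

**Proof of (a).** Let $D_j(R)=\sup_o\|u_o\|_{H^j(B(o,R)^2)}$. By admissibility and (5), $D\le D_0(1)\lesssim D$. It suffices to prove $D_j(1.1R)\lesssim D_j(R)$ for $1\le R\le L$.

Let $x,y\in B(o,1.1R)$, with geodesic midpoint $m$ and coordinate midpoint $m_0$. A triangle formed by $o$, one of $x,y$, and one of $m,m_0$ has sides at most $1.1R+O(\delta)$. It therefore lies in a ball of radius $1.1R/\sqrt3+O(\delta)<0.65R$. Together with $B(o,1/10)$, it lies in $B(o',R)$ for some $o'$ in a fixed $R/10$-net of bounded size. By (5) and a change of variables, $u$ and its derivatives of order at most $j$, evaluated at any of the four half-segments, have $L^2(dx\,dy)$ norm $O(D_j(R))$.

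The triangle inequality gives
$$u(x,m)+u(m,y)\le u(x,y)\le u(x,m_0)+u(m_0,y),$$
which settles $j=0$.

For $j=1$, note that $d(x,\cdot)+d(\cdot,y)$ is stationary at $m$. So the polygon $x,m,y$ turns at $m$ by an angle $O(|\partial_2u(x,m)|+|\partial_1u(m,y)|)$. The angle of the triangle $x,m,y$ at $y$ is no larger. Since $\partial_2d(x,y)=\partial_2d(m,y)$, we get
$$|\partial_2u(x,y)|\lesssim|\partial_2u(m,y)|+|\partial_2u(x,m)|+|\partial_1u(m,y)|.\qquad∎$$

### A.3 Proof of Lemma 5

**(a)** For $z\ne x$ let $\omega=(z-x)/|z-x|$ and
$$\vartheta(x,z)=\partial_2d(x,z)-g(z)\omega/|\omega|_{g(z)}.$$
In coordinates, (1) reads $\partial_z^2(d^2/2)=\mathrm{Id}+O(\delta)$. It follows that $\partial_zd=\omega+O(\delta)$ and $\partial_z^2d=(\mathrm{Id}-\omega\omega^\top+O(\delta))/|z-x|$, and the same holds for $d_\kappa$. Hence, on $B_L^2$,
$$|u|+|\partial_2u|+|\vartheta|\lesssim\delta,\qquad|\partial_2^2u|+|\partial_2\vartheta|\lesssim\delta/|z-x|.\tag{6}$$
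The analogue of $\vartheta$ for $g_\kappa$ vanishes, so
$$\vartheta(x,z)=\partial_2u(x,z)+O(|f(z)|).\tag{7}$$
Since $\vartheta$ is a difference of unit covectors, $\frac12|\vartheta(x,x_s)|_g^2|v|_g=|v|_g-\frac d{ds}d(x,x_s)$. Integration gives the Weierstrass excess formula
$$e(x,y)=\frac12\int_0^1|\vartheta(x,x_s)|_g^2\,|v|_g\,ds.\tag{8}$$

Put $G^2=\int_0^1(|\vartheta(x,x_s)|^2+|f(x_s)|^2)ds$. As $x_s\wedge v$ does not depend on $s$, we have $I_\kappa\tilde F=\int_0^1f(v,v)/(2|v|_\kappa)\,ds$. So $\rho+e$ is the integral of the quadratic Taylor remainder of $|v|_g$ in $f$. Part (a) follows from (8) and its derivative, using (6) and $\|f\|_{C^1}\lesssim\delta$.

**(b)** Let $x'=x-t\omega$, where $\omega=v/|v|$ and $t\in[1,2]$. We have $d(x,y)\ge d(x',y)-d(x',x)$. The computation behind (8), with base point $x'$, therefore gives
$$e(x,y)\le\frac12\int_0^1|\vartheta(x',x_s)|_g^2|v|_g\,ds.$$
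Average over $t$ and use (7) and (8). For $|v|\le200$ this yields
$$G(x,y)^2\lesssim\int_0^1\mathcal G(x_s,\omega)^2ds,\qquad\mathcal G(z,\omega)^2=|f(z)|^2+\int_1^{202}|\partial_2u(z-t\omega,z)|^2dt.$$
Subtracting the eikonal equations of $d$ and $d_\kappa$ gives $|(g^{-1}-g_\kappa^{-1})(\partial_2d_\kappa,\partial_2d_\kappa)|\lesssim|\partial_2u|$. Therefore $|f(z)|\lesssim\int_{1\le|x-z|\le2}|\partial_2u(x,z)|dx$. Lemma 4 now gives the bounds on $f$ and $G^2$.

For $G^4$, let $\zeta$ be a cutoff and let $H$ satisfy $\|H\|_{C^2}\lesssim\delta$ on its support. Integration by parts gives
$$\int\zeta^4|\nabla H|^4\lesssim\delta\int|H|\,\zeta^2|\nabla H|^2,\qquad\text{so}\qquad\int\zeta^4|\nabla H|^4\lesssim\delta^2\int H^2.$$
Apply this to $H=u(x,\cdot)$ on $\{z\in B_{301}:|z-x|\ge1/2\}$, using (6), and integrate over $x$. We get $\int_{B_{300}\times\mathbb S}\mathcal G^4\lesssim\delta^2D^2$. The bounds on $\rho$ follow from (a) and the symmetry of $\rho$.

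**(c)** The first bound holds for any Lipschitz function of $2p$ variables with $L^2$ norm $O(D)$. For the second, (6) shows that $u(x,y)$ differs from its average over $x'\in x+B_s$ by $O(\min\{s,s^2/|x-y|\})$. Hence $\|u(x,\cdot)\|_{L^2}\lesssim s^2\log(1/s)+s^{-p/2}D$. Take $s=D^{2/(p+4)}$. ∎

### A.4 Proof of Lemma 6

**(a)** Let $b$ have bounded supremum and total variation on $[0,l]$. For $\xi\ne0$ we use three bounds:

- $|\int_0^lb(t)\exp(it\xi\cdot\omega)dt|\lesssim\min(l,|\xi\cdot\omega|^{-1})$;
- $|\hat E(\omega,\omega)|\le|\hat E^\perp|+3|\hat E||\xi\cdot\omega|/|\xi|$;
- $\int_{\mathbb S}\min(l,|\xi\cdot\omega|^{-1})^2d\omega\lesssim l/|\xi|$.

By Parseval's identity, with $x$ ranging over the torus,
$$\iint\Big|\int_0^lb(t)\,\nabla E(x+t\omega)(\omega,\omega)\,dt\Big|^2dx\,d\omega\lesssim\|E\|_{L^2}^2+l\|E\|_*^2.\tag{9}$$
Now $\partial_2I_\kappa E=\lambda^{-1}\int_0^1s\nabla E(x_s)(v,v)ds+O(\int_0^1|E(x_s)|ds)$ and $\lambda\asymp|v|$. So (9) gives the first and third claims. Without the gradient, each frequency gains a factor $|\xi|^{-2}$, which gives the second.

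**(b)** Let $E=\zeta_R\tilde F$ with $R\in\{20,40\}$. For $|v|\le1$,
$$JE(x,x+v)=\int_0^1\zeta_R(x+sv)\,\partial_s\Big\{\frac{J\tilde F(x-v,x+sv)}{1+s}\Big\}ds.$$
Integrate by parts, and use $J\tilde F=\lambda(u-\rho)$ with Lemmas 4 and 5. As a function of $(x,v)$, $JE(x,x+v)$ then has $L^2$ norm $O(D)$, and its $x$-gradient has norm $O(\Gamma)$. By Parseval's identity, $\sum\mathsf m(\xi)\lesssim D^2$ and $\sum|\xi|^2\mathsf m(\xi)\lesssim\Gamma^2$, where
$$\mathsf m(\xi)=\int_{|v|\le1}|\hat E(\xi)(v,v)|^2\operatorname{sinc}^2(\xi\cdot v/2)\,dv.$$
For $|\xi|\ge2$, restricting to $|\xi\cdot v|\le1$ gives $\mathsf m\ge c|\xi|^{-1}|\hat E^\perp|^2-C|\xi|^{-3}|\hat E|^2$. For $|\xi|\le T$ we have $\mathsf m\ge c_T|\hat E|^2$. Since $\|E\|_{L^2}\lesssim\Gamma$, we obtain
$$\|E\|_*\lesssim\Gamma,\qquad\|E_{\le T}\|_{C^1}\le C_TD.\tag{10}$$

**(c)** Take $R=40$. Decompose $E=E_{\le T}+E'+\operatorname{sym}\nabla w$, where $\hat E'=\hat E^\perp1_{|\xi|>T}$ and $|\hat w|\lesssim1_{|\xi|>T}|\hat E|/|\xi|$. By (10), $\|E'\|_{L^2}\lesssim T^{-1/2}\Gamma$ and $\|w\|_{L^2}\lesssim\Gamma/T$. It remains to bound $\nabla w$ on $B_{40}$. Define
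$$\mathcal KE(y)=\int\psi(x)\otimes\partial_yJE(x,y)\,dx,$$
and take its norms in $L^2(B_{40})$.

We have $c_\kappa(d)-c_\kappa(d_\kappa)=\bar cu$, where $\bar c-\lambda/2$ and its $y$-gradient are $O(\delta)$. Also $\lambda u=JE+\lambda\rho$ on $B_{40}^2$. So Lemmas 4(b) and 5(b) give $\|\mathcal KE\|\lesssim D+\delta\Gamma$. By (10), $\|\mathcal KE_{\le T}\|\le C_TD$.

Next, $J(\operatorname{sym}\nabla w)=(w(y)-w(x))\cdot v$. The moment conditions on $\psi$ give
$$\mathcal K(\operatorname{sym}\nabla w)(y)=(\mathrm{Id}+O(\delta))\nabla w(y)+O(\|w\|_{L^2}).$$

Finally, $\partial_yJE'=2\int_0^1E'(x_s)v\,ds+\int_0^1s\nabla E'(x_s)(v,v)\,ds$. Split the last integral at $s=1-\sigma$. For $s\le1-\sigma$, write $\nabla E'(x_s)=(1-s)^{-1}\partial_x[E'(x_s)]$ and integrate by parts against $\psi$. For $s>1-\sigma$, use (9) with base point $y$. This gives
$$\|\mathcal KE'\|\lesssim\sigma^{-1}\|E'\|_{L^2}+\sqrt\sigma\,\Gamma,$$
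first for trigonometric polynomials and then by approximation. With $\sigma=T^{-1/3}$, these estimates give $\|\nabla w\|_{L^2(B_{40})}\le C(T^{-1/6}+\delta)\Gamma+C_TD$. The same bound follows for $\|E\|_{L^2(B_{40})}$, and hence for $\|F\|_{L^2}$. ∎

### A.5 Proof of Theorem 7

Constants here may depend on $C_0$ but not on $k$. By Lemma 5(a) and $e\ge0$,
$$\int q(x)q(y)W\rho\ \ge\ c\int\chi e-C\sum_{j=1}^{k-1}\int\chi\,e(x^{j-1},x^{j+1})-C\|F\|_{L^2}^2 .$$
In the first term keep only $x\in B_{1.1}$ and $3\le|v|\le3.5$. By (7), (8) and the hypothesis on $o$,
$$\int\chi e\gtrsim\int_{B_{1.1}^2}|\vartheta|^2\ge c\Gamma^2-CD^2-C\|F\|_{L^2}^2 .$$
The short segments have length at most $24/k$, and $\vartheta=\partial_2I_\kappa F+O(\delta G+|f|)$. By (8) and Lemmas 5 and 6, their total contribution is at most
$$C\sup_{l\le24/k}\int_{B_6\times\mathbb S}|\vartheta(x,x+l\omega)|^2\lesssim\|F\|_{L^2}^2+(k^{-1}+\delta^2)\Gamma^2 .$$
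Apply Lemma 6(c). Choose $k$ and $T$ large, and then $\delta$ small. ∎

### A.6 Proof of Lemma 8

Suppose $\|u-t\|=\sigma D$ with $\sigma\le1$. By Lemma 3(b) we may assume $|b|+\|w\|+\|\alpha\|\lesssim D$. The kernel $u-\rho-t+\alpha(x)+\alpha(y)$ is additive along lines. Apply additivity to the points $x-v,x,x+v$ and average over $|v|\le1$. With Lemma 5(b), this gives
$$\|\alpha\|_{L^2(B_2)}\lesssim(\sigma+\delta)D.$$

Let $s=D^{1/(2p+2)}$ and $w'=w1_{|w|\le s}$. If $|w(x)|>s$, Lemmas 3(c) and 5(c) give
$$\|(u-t)(x,\cdot)\|_{L^2(m)}\ge c|w(x)|-CD-\sup|u|\ge c|w(x)|/2 .$$
So $\|w-w'\|\lesssim\sigma D$.

Now consider the fit $(\kappa+b,\mathrm{id}+w')$ on $B(o,1)$, which is admissible after an isometry. Put $\mathsf e=|b|+|w'(x)|+|w'(y)|$. The Taylor remainder of the fitted distance is $O(\mathsf e\min\{1,\mathsf e/|v|\})$. Its $L^2$ norm is $o(D)$ as $D\to0$, because $\|\mathsf e\|\lesssim D$ and $\sup\mathsf e\to0$. Hence
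$$D/2\le D(o)\le C(\sigma+\delta)D+o(D),$$
and so $\sigma\ge c$. ∎

### A.7 Proof of Lemma 9

In Sections A.7–A.10 constants may depend on $r$, except for $C_1$ and those multiplying $\delta$ or $1/L$.

Let $\mathsf k_x(z,\nu)$ be $\exp\{\nu-rd(x,z)\}$ divided by its mean under the law of $(Z,\nu)$. Let $\hat{\mathsf k}_{il}$ be $n$ times the number of common neighbours of $i$ and $l$, divided by the product of their degrees. By Hoeffding's inequality, $\hat{\mathsf k}_{il}=\langle\mathsf k_{Z_i},\mathsf k_{Z_l}\rangle+O(\tau)$ for all $i\ne l$. This event and those below have the required probability.

Put $s_{ij}=\max_{l\ne i,j}|\hat{\mathsf k}_{il}-\hat{\mathsf k}_{jl}|$ and $d_{ij}=d(Z_i,Z_j)$. Then $s_{ij}\lesssim d_{ij}+\tau$. Taking $l$ close to $i$ or to $j$ gives
$$s_{ij}\ge\tfrac12\|\mathsf k_{Z_i}-\mathsf k_{Z_j}\|^2-C(\log n/n)^{1/p}.$$
The function $\log(\mathsf k_{Z_i}/\mathsf k_{Z_j})$ is Lipschitz in $z$, and it changes by $2rd_{ij}$ between $Z_i$ and $Z_j$. So the squared norm is at least $cd_{ij}^{p+2}$.

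The cluster $\mathcal X_i=\{j:s_{ij}\le1/\log n\}$ therefore has radius $O(\gamma_n)$ and at least $cn/(\log n)^p$ nodes. By Hoeffding's inequality and a union bound over $4^n$ pairs of sets, all edge densities $\bar A$ between sets of this size are within $O(\gamma_n)$ of their conditional means. The node effects cancel in
$$\tilde d_{ij}=-\frac1r\log\frac{\bar A(\mathcal X_i,\mathcal X_j)}{\sqrt{\bar A(\mathcal X_i,\mathcal X_i)\,\bar A(\mathcal X_j,\mathcal X_j)}},$$
which equals $d_{ij}+O(\gamma_n)$. ∎

### A.8 Proof of Lemma 10

**Fitting on $V_0$.** Let $\mathcal I=\{j\in V_0:\tilde d_{aj}\le L/2\}$. Choose $(\hat\kappa,\hat z_j,\hat\beta_j)$ to minimize
$$\sum_{j<l\in\mathcal I}\big(A_{jl}-\exp\{-r(d_\kappa(z_j,z_l)+\beta_j+\beta_l)\}\big)^2$$
subject to $|\kappa|\le C\delta$, $\ \beta_j\in[0,K/r]$, $\ |z_j|\le L$, $\ z_a=0$, and $|d_\kappa(z_j,z_l)-\tilde d_{jl}|\le C\delta$. The true node effects and the chart $\phi_o$, moved by an isometry, are feasible.

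Apply Hoeffding's inequality with a union bound over all sets $\mathcal I$ and an $n^{-2}$-net of parameters, which has $\exp(O(n\log n))$ elements. Simultaneously for every difference $H$ between model and true edge probabilities, the inner product of $H$ with the noise is at most $C\sqrt{n\log n}\,|H|+C$ in absolute value. So the root mean square error of the fit is at most a constant times $\tau$ plus that of the feasible point. This is $O_P(\varepsilon)$ by Lemma 4.

Gram alignment and Lemma 3(a), applied to the empirical measure on $\mathcal I$, now give a working chart in which
$$|\hat\kappa-\kappa|^2+\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\big(|\hat z_j-z_j|^2+|\hat\beta_j-\beta_j|^2\big)=O_P(\varepsilon^2),\qquad\max_j|\hat z_j-z_j|\lesssim\delta .$$

**New nodes.** Let $y_0,\dots,y_p$ be the vertices of a centred regular simplex with $|y_b|=L/4$. The sets $\mathcal B_b=\{j\in\mathcal I:|\hat z_j-y_b|\le1\}$ have at least $cn$ elements. Define
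$$\Psi_b(z)=-r^{-1}\log\operatorname*{avg}_{j\in\mathcal B_b}\exp\{-r(\hat\beta_j+d_{\hat\kappa}(z,\hat z_j))\}.$$
Define $\Psi_b^*$ in the same way from $\beta_j$ and $d(z,z_j)$. On $B_{20}$ we have $\nabla\Psi_b=-y_b/|y_b|+O(1/L)+O(\delta)$. We choose $L=L(p)$ so large that $\mathsf H(z,\beta)=(\beta+\Psi_b(z))_{b=0}^p$ is bi-Lipschitz on $B_{20}\times\mathbb R$.

Retain $i$ if $\tilde d_{ia}\le10$, computed from the graph on $V_0\cup\{i\}$. This gives (a). Let $\bar A_{ib}$ be the fraction of $\mathcal B_b$ adjacent to $i$, and put $(z_i',\hat\beta_i)=\mathsf H^{-1}((-r^{-1}\log\bar A_{ib})_b)$. By Hoeffding's inequality,
$$-r^{-1}\log\bar A_{ib}=\beta_i+\Psi_b^*(z_i)+O(\tau).$$
This bound and Lemma 9 fail for a given node with probability $O(n^{-3})$. The modification in the statement replaces $\tilde d_{ia}$ and $\bar A_{ib}$, on failure, by the true distance and the conditional mean.

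We have $|\Psi_b^*(z)-\Psi_b(z)|\lesssim O_P(\varepsilon)+\operatorname{avg}_j|u(z,z_j)|$. The map $z\mapsto(u(z,z_j))_{j\in\mathcal B_b}$, with the root mean square norm, has $L^2(B_{20})$ norm $O_P(D)$. Its second derivatives are bounded by (6). Averaging over balls of radius $D^{2/(p+4)}$ bounds its supremum on $B_{15}$ by $O_P(D^{4/(p+4)})$. So $\Psi^*-\Psi$ is $O_P(\varepsilon)$ in $L^2$ and $O_P(\varepsilon_\infty)$ uniformly. Being bounded in $C^2$, it is $o_P(1)$ in $C^1(B_{14})$.

Therefore $|z_i'-\Phi(z_i)|\le C_2\tau$, where $\Phi$ is the position component of $\mathsf H^{-1}\circ\Psi^*$ and $\|\Phi-\mathrm{id}\|_{C^1}=o_P(1)$. Let $\hat z_i$ be $z_i'$ plus independent uniform noise on $B_{2C_2\tau}$. The bounds on $\Psi^*-\Psi$ give (b).

For (c), $\mathsf p(x)$ is the probability that $i$ is retained and $|z_i'-x|\le2C_2\tau$, divided by the volume of $B_{2C_2\tau}$. This event implies $|\Phi(z_i)-x|\le3C_2\tau$. For $x\in B_8$ it is implied by $|\Phi(z_i)-x|\le C_2\tau$. Now use (A2). ∎

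### A.9 Proof of Lemma 11

**(a), (b)** Let $\mathcal H$ consist of $\pm\cos(\xi\cdot x)$ and $\pm\sin(\xi\cdot x)$, for $\xi\in n^{-1}\mathbb Z^p$ with $|\xi|\le3n$. Process the nodes $t\in V_1$ in order. Given a mixture $H_t$ of $\mathcal H$, define $\mathsf w_t$ on $B_7$ to be $1/(C_1r^p)$ where $H_t>0$ and $C_1/r^p$ elsewhere. Set $\mathsf w_t=0$ outside $B_7$ and for discarded nodes. The payoff of $H$ at time $t$ is
$$\pi_t(H)=\mathsf w_t(\hat z_t)H(\hat z_t)-\int_{B_7}H.$$

For bounded payoffs, the exponential weights rule chooses $H_t$ from the past so that
$$\max_{H\in\mathcal H}\sum_t\pi_t(H)\le\sum_t\pi_t(H_t)+C\sqrt{n\log|\mathcal H|}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). By Lemma 10(c), $(\mathsf w_t\mathsf p-1)H_t\le0$ on $B_7$, so $\pi_t(H_t)$ has nonpositive conditional mean.

Let $\mathsf w$ be the average of the $\mathsf w_t$. Then (a) holds. Put $\tilde q=(q-1)1_{B_7}$. Azuma's inequality, applied to both sums, gives $\int\tilde qH\lesssim\tau$ for all $H\in\mathcal H$. Hence
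$$\sup_{|\xi|\le2n}|\hat{\tilde q}(\xi)|\lesssim\tau.\tag{11}$$
Fourier inversion gives (b).

**(c)** Expand $q=1+\tilde q$ on the support of $W$, and write $H=I_\kappa F$. The constant term vanishes because $\mathsf TH=0$. By additivity,
$$\mathsf T[\tilde q(x)H(x,y)]=\sum_{j=1}^{k-2}\tilde q(x^j)H(x^{j+1},x^{j+2})-\tilde q(x^0)H(x^2,x^k).$$
Each term pairs $\tilde q(x^j)$ with values $F(x_s)$ for which $|s-j/k|\ge1/k$. In the variables $(x^j,x_s)$, the remaining factor, including $\chi$, is smooth and compactly supported. So by (11) both linear terms are $O(\tau\|F\|_{L^2})$.

For the quadratic term, write $Wvv^\top/\lambda$ as a Fourier integral over $(\alpha,\alpha')\in\mathbb R^{2p}$, with rapidly decaying coefficients. We must bound, uniformly in $s\in[0,1]$,
$$\int|\hat F(\xi)|\,|\hat{\tilde q}((1-s)\xi+\alpha)|\,|\hat{\tilde q}(s\xi+\alpha')|\,d\xi,$$
where $\hat F$ is now the transform on $\mathbb R^p$. Suppose $s\le1/2$; the other case is symmetric. The middle factor has bounded $L^2(d\xi)$ norm. The last factor is bounded, and it is $O(\tau)$ when $|\xi|,|\alpha'|\le n$.

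The range $|\xi|>n$ contributes $O(1/n)$, because $\|F\|_{H^1}\lesssim1$. So does the range $|\alpha'|>n$, by the decay of the coefficients. By Cauchy–Schwarz, the rest contributes $O(\tau\|F\|_{L^2})=O(\tau\Gamma)$. ∎

### A.10 Proof of Lemma 12

Let $\theta_{ij}$ be the mean of $Y_{ij}$ given everything except the edges within $V_2$. Taylor expansion gives
$$\theta_{ij}=u(z_i,z_j)+t_{ij}+R_{ij},\qquad|R_{ij}|\lesssim u(z_i,z_j)^2+(\varepsilon_i+\varepsilon_j)\min\Big\{1,\frac{\varepsilon_i+\varepsilon_j}{|\hat z_i-\hat z_j|}\Big\}.\tag{12}$$
Here $t$ is the tangent kernel at $(\hat\kappa,\hat z)$ with coefficients $\kappa-\hat\kappa$, $z_i-\hat z_i$ and $\beta_i-\hat\beta_i$.

Condition on $\mathcal F_0$ and $\mathsf w$. The edge noise contributes variance $O(n^{-2})$ to $S$. The remaining U-statistic has variance $O_P(\varepsilon^2/n)$. So $S$ is within $O_P(\varepsilon^2)$ of its conditional mean, which we compute term by term.

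The term $R$ contributes $O_P(\varepsilon^2)$, since $W$ vanishes near the diagonal.

For $t$, the annihilation properties of $\mathsf T$ give
$$\int W\partial_\kappa d_{\hat\kappa}=0,\qquad\int W(x,y)\,(\partial_1d_{\hat\kappa}(x,y),1)\,dy=0\quad\text{for every }x.$$
By Lemma 11(b), inserting the weights $q$ changes these integrals by $O(\tau)$. So $t$ contributes $O_P(\tau\varepsilon)$.

For $u$, we use the pointwise inequality
$$|H(\mathbf z)-H(\mathbf z')|\lesssim|\mathbf z-\mathbf z'|\,\{\mathsf M(\mathbf z)+\mathsf M(\mathbf z')\},\qquad\|\mathsf M\|_{L^2}\lesssim\|H\|_{H^1(B_{15}^2)}.\tag{13}$$
It holds for Lipschitz $H$ and $\mathbf z,\mathbf z'\in B_{12}^2$ at distance at most $1$, with $\mathsf M$ the local maximal function of $|\nabla H|$ (Hajłasz, 1996). Both $z_i$ and $\hat z_i$ have bounded densities. By Cauchy–Schwarz, replacing $u(z_i,z_j)$ by $u(\hat z_i,\hat z_j)$ therefore costs $O_P(\varepsilon\Gamma)$. What remains is $\int q(x)q(y)W(I_\kappa F+\rho)$, and Lemma 11(c) finishes the proof. ∎

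### A.11 Proof of Lemma 13

Here $c$ and $C$ are again independent of $r$. Write $\|\cdot\|_N$ and $\langle\cdot,\cdot\rangle_N$ for the norm and inner product averaged over the $N\ge c_rn^2$ retained pairs. Note that $n^2\epsilon_{n,p}^2=nh^2=h^{-p/2}$.

**Leverage.** We first show that $P$ is bounded on $\ell^\infty$ with probability tending to one. If $\|y\|_\infty\le1$, the tangent kernel $y-Py$ has coefficients of bounded root mean square, by Lemma 3(b). The normal equations for $(w_i,\alpha_i)$ then have a bounded right side. Their matrix has a bounded inverse, by Lemma 3(c). So all the coefficients are bounded.

Thus $PU$ has $O(h^{-p})$ columns with bounded entries, and the diagonal entries of $\Pi$ are $O(h^{-p}/(n^2h^2))=O(h^2)$.

Under the conditioning that defines $\theta$, the $Y_{ij}$ are bounded and independent. The mean of $Q$ is $\theta^\top\Pi\theta+O(h^2|\theta|^2)$, and its variance is at most $C_r(h^{-p}+\theta^\top\Pi\theta+h^4|\theta|^2)$. Since $|\theta|^2=O_P(n^2\varepsilon^2)$,
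$$Q=\theta^\top\Pi\theta+O_P\big(h^{-p/2}\log n+h^2n^2D^2+(\theta^\top\Pi\theta)^{1/2}\big).\tag{14}$$
Also, (12) and Lemma 10 give
$$\|R\|_N=O_P\big(D\sup|u|+\varepsilon\varepsilon_\infty\log(1/\varepsilon_\infty)\big).\tag{15}$$

**(a)** Under the null, $P\theta=PR$. So $\theta^\top\Pi\theta\le|R|^2=O_P(\log^4n)$, and (14) applies.

**(b)** The lower bound on $D$ gives $n^{-1/2}D^{4/(p+4)}\le n^{-8/(p+4)^2}D$ for large $n$. Together with $D\le C_r\gamma_n$, $\Gamma\le\varepsilon\log\log n$ and Lemma 5(c), this yields
$$h\Gamma+\varepsilon_\infty\Gamma+n^{-1/2}\sup_x\|u(x,\cdot)\|_{L^2}=o(D),\qquad\|R\|_N=o_P(D).\tag{16}$$

*The signal survives the projection.* Let $m$ be the law of $z_i$ given $\mathcal F_0$ and retention. By Lemma 8 there is a symmetric unit vector $\varphi\in L^2(m\otimes m)$, orthogonal to all tangent kernels at $(\kappa,\mathrm{id})$, with $\langle\varphi,u\rangle\ge cD$.

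The U-statistic $\langle\varphi,u\rangle_N$ has variance at most $C_r(n^{-1}\sup_x\|u(x,\cdot)\|^2+n^{-2})$. This is $o(D^2)$ by (16). By Markov's inequality, $\|\varphi\|_N\le10$ with probability at least $0.99$.

By orthogonality, the row averages $\operatorname{avg}_j\varphi(z_i,z_j)(\partial_1d_\kappa(z_i,z_j),1)$ have root mean square $O_P(n^{-1/2})$, and $\langle\varphi,\partial_\kappa d_\kappa\rangle_N=o_P(1)$. Evaluating the derivatives at $(\hat\kappa,\hat z)$ changes them by $O_P(\min\{1,\varepsilon_\infty/|z_i-z_j|\})$. The root mean square of this change over $j$ is $o_P(1)$, uniformly in $i$. So both quantities remain $o_P(1)$.

The tangent kernel $u-Pu$ has coefficients of root mean square $O_P(D)$, by Lemma 3(b). Hence $\langle\varphi,u-Pu\rangle_N=o_P(D)$. With probability at least $0.98$, we conclude that
$$\|P\theta\|_N\ge cD.\tag{17}$$

*The signal is close to the range of $PU$.* Let $\mathbf c$ be the coefficient vector of $F_{\le1/h}$, so that $|\mathbf c|\lesssim\Gamma$. We have $u=I_\kappa F+\rho$, and $\|\rho\|_N\le C\delta D$ with probability at least $0.99$.

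By Lemma 6, truncating $F$ costs $O_P(h\Gamma)$. By Lemma 6 and (13), replacing $(\kappa,z)$ by $(\hat\kappa,\hat z)$ in $I_\kappa F_{\le1/h}$ costs $O_P(\varepsilon_\infty\Gamma)$. Using (16), we obtain
$$\|P\theta-PU\mathbf c\|_N\le(C\delta+o_P(1))D.\tag{18}$$

The ridge regression identity gives
$$|P\theta|^2-\theta^\top\Pi\theta=\min_{\mathbf c'}\big\{|P\theta-PU\mathbf c'|^2+n^2h^2|\mathbf c'|^2\big\}.$$
For small $\delta$, (16)–(18) imply $\theta^\top\Pi\theta\ge c^2ND^2/2$. Since $n^2D^2\ge c_rh^{-p/2}(\log n)^{1.8}$, the error in (14) is negligible. ∎

### A.12 Proof of Theorem 1

It suffices to consider arbitrary sequences of models.

Under the null, Step 1 rejects with probability $o(1)$ by Lemma 9. Apply Lemmas 12 and 13(a) to the boundedly many centres, with $o$ in a fixed finite net. They give $S=O_P(\tau^2)$ and $Q=O_P(h^{-p/2}\log n)$. So Algorithm 1 has level $o(1)$.

Now suppose $\Delta_r\ge\epsilon_{n,p}(\log n)^{0.9}$, so that $D\ge c_r\epsilon_{n,p}(\log n)^{0.9}$. With probability tending to one, Lemma 9 holds and $V_0$ is $\gamma_n$-dense. If Step 1 does not reject on this event, each ball $B(o,1)$ maps into a constant-curvature ball with uniform error at most $C_r\gamma_n$. By Gram alignment the map is admissible after an isometry. Thus Step 1 rejects with probability tending to one unless $D\le C_r\gamma_n$, which we now assume. Passing to subsequences leaves two cases.

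- If $\Gamma>\varepsilon\log\log n$, take $o$ as in Theorem 7. That theorem and Lemma 12 give $S\ge(c-o_P(1))\Gamma^2$, so Step 2 rejects with probability tending to one.
- If $\Gamma\le\varepsilon\log\log n$, take $o$ with $D(o)\ge D/2$. By Lemma 13(b), Step 3 rejects with probability at least $0.9$.

The groups used by $T_n$ are independent networks of size $n'=\lfloor n/\lceil\log\log n\rceil\rfloor$. For large $n$, $\epsilon_{n',p}(\log n')^{0.9}\le\epsilon_{n,p}\log n$. The majority vote therefore sends both error probabilities to zero. ∎

### A.13 Proof of Theorem 2

We return to the original units, and constants may depend on $r$. The null model is the unit sphere $(\mathbb S^p,g_0)$, with distance $d_0$, uniform positions and $\nu_i=-1$. Put
$$h=n^{-2/(\bar p+4)},\qquad a=\sqrt{h/n}\,(\log n)^{-7/8}.$$

**The alternatives.** Take a maximal family of disjoint balls of radius $h$. On the $l$th ball place a smooth bump $0\le b_l\le1$, equal to $1$ on the concentric ball of radius $h/2$, with $j$th derivatives $O(h^{-j})$. For independent uniform signs $\sigma_l$, let
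$$f=a\sum_l\sigma_lb_l,\qquad g=(1+f)^2g_0,$$
and keep the law of $(Z_i,\nu_i)$ unchanged.

We have $\|f\|_{C^2}\lesssim a/h^2\to0$, so the curvatures eventually lie in $[3/4,2]$. By Klingenberg's estimate for simply connected, strictly quarter-pinched manifolds, the injectivity radius is at least $\pi/\sqrt2$ (Petersen, 2016). These models therefore belong to $\mathcal P$.

Let $u_1(x,y)=\sum_l\sigma_l\psi_l(x,y)$ be the integral of $f$ along the shortest arc from $x$ to $y$. Then $0\le\psi_l\lesssim ah$, and $O(1/h)$ of the terms are nonzero.

**Linearization.** The radial derivative of $u_1(x,\cdot)$ is $f$. Its transverse gradient is $(\sin d_0)^{-1}\int_0^{d_0}\sin s\,\nabla^\perp f\,ds$. Put $R^2=a^2h^{-1}\log n=n^{-1}(\log n)^{-3/4}$. By Hoeffding's inequality over a net of arcs of polynomial size, with probability tending to one,
$$\sup|u_1|\lesssim hR,\qquad|\nabla^\perp u_1|\lesssim R/(\pi-d_0).\tag{19}$$
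On this event,
$$|\nabla(d_0+u_1)|_{g_0}\le1+f+CR^2(\pi-d_0)^{-2}.$$
Integrate this along a $g$-shortest path from $x$ to $y$, whose $g_0$-length is at most $d_0(x,y)+Ca$. At $g_0$-arclength $s$ we have $\pi-d_0(x,\cdot)\ge\pi-s$. If $\pi-d_0(x,y)\ge2Ca$, we get
$$0\le d_0+u_1-d\lesssim R^2/(\pi-d_0).$$
For the remaining pairs the difference is $O(a)$. Therefore
$$\|d-d_0-u_1\|_{L^2}^2\lesssim R^4\log n+a^{p+2}=o(n^{-2}),\qquad\sup u_1^2=o(n^{-1}).\tag{20}$$

Let $P^0=\exp(-2-d_0)$. Replace the true edge probabilities by $P^0(1-u_1)$. By (20), the Kullback–Leibler divergence between the two joint laws of positions and edges is $o(1)$, uniformly over signs satisfying (19).

**Overlaps.** For two arcs $\gamma,\gamma'$ let $\mathcal C=\sum_l\psi_l(\gamma)\psi_l(\gamma')$. Then $\mathcal C\lesssim a^2h^2\mathcal N$, where $\mathcal N$ counts the balls met by both great circles. We bound $E\mathcal N^2$ for uniformly distributed endpoints.

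- *No common endpoint.* A uniform great circle meets two given balls with probability $O(h^{p-1}(h/s)^{p-1})$, where $s$ is the larger of $h$ and the sine of the distance between their centres. Summing the square of this bound over pairs of balls gives $E\mathcal N^2\lesssim h^{p-2}\log n$.
- *One common endpoint.* If the circles meet at angle $\alpha$, then $\mathcal N\lesssim\min(1/h,1/\sin\alpha)$. So $E\mathcal N^2$ is $O(1/h)$ for $p=2$ and $O(\log n)$ for $p\ge3$.
- *The same arc.* Here $\mathcal N\lesssim1/h$.

**Separation.** Fix two balls $B',B''$ at positive distance from each other inside a $g_0$-ball of radius $r/2$. Regard $u_1$ on $B'\times B''$ as an integral operator. We have $E\|u_1\|_{L^2}^2\asymp a^2h$ and, by Khintchine's inequality, $E\|u_1\|_{L^2}^4\lesssim a^4h^2$. Expanding the fourth Schatten norm into its three pairings and using the overlap bounds gives $E\|u_1\|_{\mathrm{op}}^4\lesssim a^4h^3$.

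By the Paley–Zygmund and Markov inequalities, there is a set $\mathcal E$ of signs, of probability at least $c$, on which (19) holds and
$$\|u_1\|_{L^2}\ge ca\sqrt h,\qquad\|u_1\|_{\mathrm{op}}\le h^{1/8}a\sqrt h.$$
On $\mathcal E$, the $L^2$ distance from $u_1$ to every kernel of rank at most $h^{-1/8}$ is at least $ca\sqrt h/2$.

Let $(\kappa,\phi)$ be any fit in the definition of $\Delta_r$, on a ball containing $B'$ and $B''$. By (20), in $L^2(B'\times B'')$,
$$u_1=\frac{c_\kappa(d_\kappa(\phi,\phi))-c_\kappa(d_0)}{c_\kappa'(d_0)}+O(\|d-d_\kappa(\phi,\phi)\|_{L^2})+o(1/n).$$
By the law of cosines, $c_\kappa(d_\kappa(\phi,\phi))$ is a bounded kernel of rank at most $p+2$. The kernels $1/c_\kappa'(d_0)$ and $c_\kappa(d_0)/c_\kappa'(d_0)$ are smooth, uniformly in $|\kappa|\le r^{-2}$. So they are uniformly within $n^{-2}$ of kernels of rank at most $h^{-1/20}$. The fraction is thus within $O(n^{-2})$ of a kernel of rank at most $h^{-1/8}$. It follows that on $\mathcal E$,
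$$\Delta_r\gtrsim a\sqrt h=\epsilon_{n,\bar p}(\log n)^{-7/8},$$
which exceeds $\epsilon_{n,\bar p}/\log n$ for large $n$.

**Indistinguishability.** Reveal the positions. Let $\mathcal L_\sigma$ be the likelihood ratio of the linearized model against the null. Then
$$E_0[\mathcal L_\sigma\mathcal L_{\sigma'}\mid Z]\le\exp(\sigma^\top\mathsf B\sigma'),\qquad\mathsf B_{ll'}=\sum_{i<j}\frac{P^0_{ij}}{1-P^0_{ij}}\,\psi_l(Z_i,Z_j)\psi_{l'}(Z_i,Z_j).$$
The overlap bounds give
$$E\|\mathsf B\|_F^2\lesssim(\log n)^{-7/2}\big\{n^2h^{p+4}\log n+nh^6(\log n+h^{-1}1_{p=2})+h^4\big\}\longrightarrow0,$$
because $n^2h^{p+4}\le1$ and $nh^6\le1$, and $nh^5\to0$ when $p=2$. The inequality $nh^6\le1$ is where $\bar p\le8$ is used.

For independent sign vectors, Gaussian comparison gives $E\exp(2\sigma^\top\mathsf B\sigma')\le\det(\mathrm{Id}-4\mathsf B^2)^{-1/2}$ whenever $\|\mathsf B\|_F<1/2$. Jensen's inequality gives $E\exp(\sigma^\top\mathsf B\sigma')\ge1$. So, in probability over the positions, $\exp(\sigma^\top\mathsf B\sigma')\to1$ in $L^2(\sigma,\sigma')$. This remains true when both sign vectors are conditioned on $\mathcal E$, since $P(\mathcal E)\ge c$.

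The mixture over $\mathcal E$ thus has conditional chi-square divergence $o_P(1)$ from the null. By the linearization step, the mixture of the true alternatives is within total variation $o(1)$ of the null. The two error probabilities of any test therefore sum to at least $1-o(1)$. ∎
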